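# THE SMOOTHED COMMUNICATION COMPLEXITY OF FINDING LOCAL MINIMIZERS IN DISTRIBUTED NON-CONVEX OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much a group of agents must communicate in order to locate a true local minimizer of a separable non-convex problem with affine coupling constraints. The variables are bounded, all functions have Lipschitz continuous Hessians, a feasible point is given, and the linear cost is randomly perturbed by an amount $\sigma$. Under a uniform Mangasarian–Fromovitz condition, $O(\sigma^{-3}+\log\log(1/\epsilon))$ exchanges of second order derivative information suffice to come within distance $\epsilon$ of a strict local minimizer, with any prescribed probability less than one. If the right-hand sides of the inequalities are perturbed as well, no constraint qualification is needed, and $\sigma^{-3}$ is replaced by $\sigma^{-5}$. The constants are polynomial in the numbers of variables and constraints. Both exponents are optimal among all protocols whose communication is polynomial in the dimension, even for two agents that solve arbitrary decoupled problems to global optimality. The algorithm minimizes non-convex models globally, so the upper bounds concern communication and function evaluations rather than run-time.

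## 1. Introduction

Many estimation and control problems on networks take the form

$$
\min_{x_i\in[-1,1]^n}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad
\begin{cases}\sum_{i=1}^N A_ix_i=b\\ h_i(x_i)\le 0,\quad i\in\{1,\dots,N\},\end{cases}
\tag{1.1}
$$

where the non-convex functions $f_i$ and $h_i$ are known to agent $i$ only. Houska, Frasch, and Diehl [15] designed the method ALADIN for computing local minimizers of such problems with little communication. Their analysis has two halves. The global half concerns termination at an approximate KKT point. The local half gives fast convergence near a minimizer that is assumed to be regular. This leaves open how much communication is spent before a minimizer is reached, and how much of it can be saved by solving decoupled nonlinear programs.

Approximate stationary points are well understood. Without constraints, a gradient of size $\epsilon$ costs on the order of $\epsilon^{-3/2}$ second order evaluations [6, 17], and constrained variants are treated in [7]. Such a point may, however, be far from every local minimizer. For quadratic programs, approaching a local minimizer is NP-hard [1], and computing an exact KKT point is CLS-complete [14]. Local search also has exponential query and communication complexity [3, 16].

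On the other hand, the second order sufficient conditions hold generically under linear perturbations of sufficiently smooth or semi-algebraic problems [13, 19]. These qualitative results suggest a smoothed analysis in the sense of Spielman and Teng [18], where an arbitrary problem is perturbed slightly before it is handed to the algorithm. Cortild and Cartis [10] have recently obtained smoothed bounds for standard continuous optimization methods under Wishart perturbations. The perturbations in the present paper leave all Hessians unchanged. We are not aware of published matching bounds for locating local minimizers in this model.

**Outline of the Paper and Contributions**

Section 2 states the assumptions, and Sections 3 and 4 introduce and discuss an algorithm. Sections 5 and 6 prove the upper bounds in the following table (Theorem 5). Section 7 proves the lower bounds (Theorem 8), and Section 8 concludes the paper. Lipschitz continuous Hessians and a feasible starting point are assumed throughout, and local computation is not charged.

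| Perturbed data | Constraint qualification | Rounds that suffice | Bits that are needed |
|---|---|---|---|
| cost | uniform MFCQ | $\Pi\sigma^{-3}+O(\log\log\frac1\epsilon)$ | $\sigma^{-3+\delta}$ |
| cost and right-hand sides | none | $\Pi\sigma^{-5}+O(\log\log\frac1\epsilon)$ | $\sigma^{-5+\delta}$ |

Here, $\Pi$ is polynomial in the problem size, the problem constants, and the inverse failure probability. A round takes $\Pi\log(1/(\sigma\epsilon))$ bits. The lower bounds hold for every $\delta>0$ and all small $\sigma$, with $\epsilon=\sigma$, two agents, and a dimension that is polylogarithmic in $1/\sigma$.

**Notation**

The number of variables is $d=Nn$, and $f=\sum_if_i$. The scalar components of all the $h_i$ are denoted by $h^1,\dots,h^q$, and

$$X=\Big\{x\in[-1,1]^d\ \Big|\ \sum_iA_ix_i=b\Big\}.$$

The vector of ones is $\mathbf 1$. The Lebesgue measure of $E\subseteq\mathbb R$ is $|E|$.

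## 2. Perturbation and Communication Model

The functions $f_i$ and $h^j$ are twice continuously differentiable. On the box, their values, gradients, and Hessians, as well as the Lipschitz constants of their Hessians, are bounded by $L\ge1$ with respect to the Euclidean norm. A feasible point $x^0$ of Problem (1.1) is given. For $0<\sigma\le1$, the problem to be solved is

$$
\min_{x\in X}\ f(x)+c^{\mathsf T}x\quad\text{s.t.}\quad h^j(x)\le r_j,\quad j\in\{1,\dots,q\},
\tag{2.1}
$$

where $c$ is uniformly distributed on $[-\sigma,\sigma]^d$. Two cases are considered.

**Case I.** We have $r=0$, and a constant $\gamma\in(0,1]$ with the following property is given. For every $x\in X$ with $0<\max_jh^j(x)\le\gamma$ there is a $y\in X$ such that

$$
\nabla h^j(x)^{\mathsf T}(y-x)\le-\gamma\quad\text{for all $j$ attaining the maximum.}
\tag{2.2}
$$

By compactness, such a $\gamma$ exists if the Mangasarian–Fromovitz constraint qualification (MFCQ) holds at all feasible points. This includes the case of linearly independent constraints.

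**Case II.** The vector $r$ is uniformly distributed on $[0,\sigma]^q$ and independent of $c$. No constraint qualification is imposed.

Each agent knows its own perturbed functions, but need not know $c$ or $r$ separately. The data $A_i,b,L,\sigma,\gamma,x^0$ and a source of random numbers are shared. In one *round*, every agent broadcasts a finite bit string. Given $p\in(0,1)$ and $0<\epsilon\le\frac14$, the task is to return, with probability at least $1-p$, a point within distance $\epsilon$ of a local minimizer of (2.1) in the maximum norm. The probability refers to the perturbation and the shared random numbers.

The symbol $\Pi$ stands for a universal polynomial in $d,q,L,1/p$ and, in Case I, $1/\gamma$. It may change between occurrences.

## 3. Distributed Optimization Algorithm

The algorithm works with the penalty function

$$
\Phi(x;c,r)=f(x)+c^{\mathsf T}x+\mu\, v(x;r),\qquad
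v(x;r)=\max\{0,\,h^1(x)-r_1,\dots,h^q(x)-r_q\}.
$$

Put $\Lambda=(1+\mu)Ld^{3/2}$. Let $x\in X$, and let $S\subseteq X$ be a non-empty compact set whose points satisfy $\|y-x\|_\infty\le\delta$.

A *model step* at $x$ on $S$ takes one round. The agents broadcast rounded second order Taylor coefficients at $x$ of the functions $f_i+c_i^{\mathsf T}x_i$ and $h^j-r_j$. These polynomials are substituted into $\Phi$, and everybody computes the lexicographically smallest global minimizer $x^+$ of the resulting model on $S$.

Without rounding, the model error on $S$ is at most $\Lambda\delta^3/6$. The rounding grid is chosen such that the total error is at most $\Lambda\delta^3/2$. Thus,

$$
\Phi(x^+;c,r)\le\min_{y\in S}\Phi(y;c,r)+\Lambda\delta^3.
\tag{3.1}
$$

The parameters are

$$
\beta=\frac p4,\qquad B=6Ld,\qquad s=\frac{\beta\sigma}{d+q},\qquad
\mu=\begin{cases}5B/(\beta\gamma)&\text{in Case I}\\ 12B/(s\beta^2)&\text{in Case II,}\end{cases}
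$$

$$
K=\frac{24d^3}{s\beta^2},\quad M=\frac{6dK}{\beta},\quad
\Delta=\frac{\beta^2}{48\Lambda d^2K},\quad \eta=\frac\Delta K,\quad
\omega=\frac{d\eta^2}{s},\quad T=\Big\lceil\frac B\omega\Big\rceil .
$$

Substitution shows that

$$
\eta\le s,\qquad \Lambda\Delta^3\le\omega,\qquad B\le T\omega\le2B,\qquad 8M\Lambda\Delta\le1,\qquad T\le\Pi\Lambda^2\sigma^{-3}.
\tag{3.2}
$$

---

**Algorithm 1: Model Steps along a Random Path of Prices**

**Input:** Problem (2.1), the point $x^0$, and the tolerances $p$ and $\epsilon$.

1. Draw independently $\tau$ uniform on $\{1,\dots,T\}$, $w_0\sim\mathcal N(0,s^2I)$, $g_t\sim\mathcal N(0,I)$, and $z_t$ uniform on $[0,s/T]$. In Case I, set $z_t=0$ instead. Define
$$w_t=\sqrt{1-\eta^2/s^2}\;w_{t-1}+\eta g_t,\qquad \varrho_0=0,\qquad \varrho_t=\varrho_{t-1}+z_t .$$
2. Write $S_t=\{y\in X\mid\|y-x^{t-1}\|_\infty\le\Delta\}$. For $t=1,\dots,\tau-1$, obtain $x^t$ by a model step at $x^{t-1}$ on $S_t$ with the data
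$$\big(c+w_t-w_\tau,\ \ r+(\varrho_t-\varrho_\tau)\mathbf 1\big).$$
3. Set $y^0=x^{\tau-1}$ and $\Delta_k=4^{1-(3/2)^k}\Delta$. For $k=0,1,\dots$, return $y^k$ if $\Delta_k\le\epsilon$. Otherwise, obtain $y^{k+1}$ by a model step at $y^k$ on $\{y\in S_\tau\mid\|y-y^k\|_\infty\le\Delta_k\}$ with the data $(c,r)$.

---

Step 2 only adds publicly known offsets to the perturbed functions. An agent can therefore transmit the difference between a rounded coefficient and its rounded offset. This takes $O(\log(\Pi/(\sigma\epsilon)))$ bits per number.

## 4. Similarities and Differences Compared to ALADIN and SQP Methods

Like ALADIN, Algorithm 1 exchanges first and second derivatives, and it enforces the coupling constraints in a joint subproblem. ALADIN's subproblem is an equality constrained quadratic program. The subproblem here retains the inequalities and is NP-hard in general. Global minimization of models is a familiar device in evaluation complexity [7]. It is also consistent with Section 7, where competing protocols are granted unlimited computation.

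Taking one step per parameter update follows the real-time iteration scheme [12]. Here, the parameter path is artificial and is arranged to end at the given problem. It is useful because an increment of size $\eta$ changes the expected cost of the current point only by a term of order $\eta^2$. Gains of order $\eta\Delta$ can thus occur only rarely. Random walks of linear perturbations have been used to keep decisions stable in online learning [11].

## 5. Global Convergence Analysis

The aim of this section is to show that $S_\tau$ is likely to contain a strict local minimizer. The first tool turns small expected gains into small probabilities.

**LEMMA 1.** *Let $Z$ be a real random variable with density at most $\phi$. Let $E$ be a Borel set and $a>0$, and assume that $G(z)\ge a\,|E\cap(-\infty,z]|$ on the support of $Z$. Then $\mathbb P(Z\in E)^2\le2\phi\,\mathbb EG(Z)/a$.*

*Proof.* If $Z'$ is an independent copy of $Z$, then
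$$\mathbb EG(Z)\ \ge\ \frac a\phi\,\mathbb P(Z\in E,\ Z'\in E,\ Z'\le Z)\ =\ \frac a{2\phi}\,\mathbb P(Z\in E)^2 .\qquad\square$$

The second part of the next lemma is a continuous counterpart of the winner gap estimates for discrete problems [5].

**LEMMA 2.** *Let $S$ be compact, $\bar x\in S$, and $\|y-\bar x\|_\infty\le\Delta$ on $S$. Let $\Psi$ be continuous on $S$, let $z\sim\mathcal N(\bar z,\eta^2I)$, and define*
$$\Psi_z(y)=\Psi(y)+z^{\mathsf T}y,\qquad G(z)=\Psi_z(\bar x)-\min_S\Psi_z .$$

*a) The probability that some minimizer $y$ of $\Psi_z$ satisfies $\|y-\bar x\|_\infty\ge\Delta/2$ is at most $2d\sqrt{2\,\mathbb EG/(\eta\Delta)}$.*

*b) With probability at least $1-6d\Delta/(\eta M)$, there is a minimizer $y^*$ such that*
$$\Psi_z(y)\ge\Psi_z(y^*)+\frac{\|y-y^*\|_\infty^2}{2M}\quad\text{for all }y\in S.$$

*Proof.* Fix all components of $z$ except $z_i$, whose density is at most $1/(2\eta)$.

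a) Let $E$ be the set of values of $z_i$ for which some minimizer satisfies $\bar x_i-y_i\ge\Delta/2$. If $\zeta\in E$, inserting this minimizer gives $G\ge(z_i-\zeta)\Delta/2$ for all $z_i\ge\zeta$. Hence, Lemma 1 applies with $a=\Delta/2$. The opposite sign is treated by reflection. Jensen's inequality removes the conditioning, and the $2d$ probabilities are added.

b) The function $V(z_i)=\min_S\Psi_z$ is concave, and its slopes lie in an interval of length $2\Delta$. Thus, $m=-V''$ is a non-negative measure of mass at most $2\Delta$. The Hardy–Littlewood inequality states that
$$\Big|\Big\{\zeta\ \Big|\ \sup_{t>0}\frac{m([\zeta-t,\zeta+t])}{2t}>\lambda\Big\}\Big|\le\frac{3\,m(\mathbb R)}\lambda .$$
Take $\lambda=M/2$. Except with probability $6\Delta/(\eta M)$, we have $m([z_i-t,z_i+t])\le Mt$ for all $t>0$. In this case, $V$ is differentiable at $z_i$, and every minimizer $y^*$ has $y_i^*=V'(z_i)$. For all $y\in S$ and $t\in\mathbb R$,
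$$\Psi_z(y)+ty_i\ \ge\ V(z_i+t)\ \ge\ V(z_i)+ty_i^*-\tfrac M2t^2 .$$
The choice $t=(y_i^*-y_i)/M$ gives $\Psi_z(y)\ge V(z_i)+(y_i-y_i^*)^2/(2M)$. A union bound over $i$ completes the proof. $\square$

Lemma 2 needs fresh randomness, whereas Algorithm 1 knows the end of its path in advance. This difficulty is removed by the substitution
$$c'=c-w_\tau,\qquad r'=r-\varrho_\tau\mathbf 1 .$$
Iteration $t$ then works with $\Phi_t=\Phi(\,\cdot\,;c'+w_t,\,r'+\varrho_t\mathbf 1)$, and $\Phi_\tau=\Phi(\,\cdot\,;c,r)$. Step 2 is a deterministic function of $c'$, $r'$, $\tau$, and the path $(w_t,\varrho_t)_t$.

In the *ideal experiment*, $(c',r')$ is instead drawn from the law of $(c,r)$, independently of $\tau$ and the path. Given $\tau$ and the path, the actual law of $(c',r')$ is a translate of this uniform distribution. Consequently, the total variation distance between the two experiments is at most
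$$
\mathbb E\Big[\frac{\|w_\tau\|_1}{2\sigma}+\frac{q\varrho_\tau}{\sigma}\Big]\le\frac{(d+q)s}{\sigma}=\beta .
\tag{5.1}
$$
In the ideal experiment, the iteration is continued until $t=T$, and we define
$$\Phi_t^-=\Phi(\,\cdot\,;c'+w_t,\,r'+\varrho_{t-1}\mathbf 1)\ \ge\ \Phi_t,\qquad G_t=\Phi_t^-(x^{t-1})-\min_{S_t}\Phi_t\ \ge\ 0 .$$

**LEMMA 3.** *In the ideal experiment, $\mathbb EG_\tau\le3\omega$ and $\mathbb E\,\Phi_\tau^-(x^{\tau-1})\le\frac92B$.*

*Proof.* The increment $g_t$ has mean zero and is independent of $x^{t-1}$. Moreover, $w_{t-1}\sim\mathcal N(0,s^2I)$ and $\|x^{t-1}\|_\infty\le1$. Therefore,
$$\mathbb E\big[\Phi_t^-(x^{t-1})-\Phi_{t-1}(x^{t-1})\big]\le\frac{\eta^2}{s^2}\,\mathbb E\|w_{t-1}\|_1\le\omega .$$
By (3.1) and (3.2),
$$\Phi_t(x^t)\le\Phi_t^-(x^{t-1})-G_t+\omega .$$
We also have
$$
\mathbb E\max_{x\in X}\big|f(x)+(c'+w_t)^{\mathsf T}x\big|\le NL+2d\le B/2 .
\tag{5.2}
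$$
Since $v(x^0;r')=0$, this implies $\mathbb E\Phi_0(x^0)\le B/2$ and $\mathbb E\Phi_T(x^T)\ge-B/2$. Summation yields
$$\sum_{t=1}^T\mathbb EG_t\le B+2T\omega,\qquad \mathbb E\Phi_t^-(x^{t-1})\le B/2+2T\omega .$$
Both claims follow from (3.2), because $\tau$ is independent of the iterates. $\square$

It remains to ensure that the minimizer of the penalty function is feasible. In Case II, the argument is a quantitative relative of Clarke's observation that almost all right-hand sides give a calm problem [9].

**THEOREM 4.** *With probability at least $1-p$, Problem (2.1) has a feasible point $x^*$ with $\|x^*-x^{\tau-1}\|_\infty<\Delta/2$ and*
$$
\Phi(y;c,r)\ge\Phi(x^*;c,r)+\frac{\|y-x^*\|_\infty^2}{2M}\quad\text{for all }y\in S_\tau .
\tag{5.3}
$$

*Proof.* The first two parts refer to the ideal experiment.

*Part 1.* Condition on $\tau=t$, on $(c',r')$, on the path up to time $t-1$, and on $z_t$. Then $S_t$ is fixed, and $w_t$ is Gaussian with covariance $\eta^2I$. Lemma 2 applies to $\Phi_t$ with $\bar x=x^{t-1}$, and its gain is at most $G_t$.

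By Lemma 3 and Jensen's inequality, the probability of a minimizer at distance at least $\Delta/2$ is at most
$$2d\sqrt{\frac{6\omega}{\eta\Delta}}=2d\sqrt{\frac{6d}{sK}}=\beta .$$
The growth estimate for $\Phi_\tau$ fails with probability at most $6dK/M=\beta$. Let $x^*$ be the lexicographically smallest minimizer of $\Phi_\tau$ on $S_\tau$, and let $v^*$ be its constraint violation.

*Part 2.* In Case I, we use $\Phi_\tau(x^*)\le\Phi_\tau^-(x^{\tau-1})$. Lemma 3 and (5.2) give $\mu\,\mathbb Ev^*\le5B$, so $\mathbb P(v^*>\gamma)\le\beta$.

In Case II, condition as in Part 1, but on $w_t$ instead of $z_t$. As a function of $z_t\in[0,s/T]$, the gain $G_t$ is non-negative, non-decreasing, and Lipschitz continuous. Let $E$ be the set of values of $z_t$ for which some minimizer has a positive violation. The value of such a minimizer decreases at rate $\mu$ when $z_t$ increases. Thus, $G_t'\ge\mu$ almost everywhere on $E$. Lemmas 1 and 3 and Jensen's inequality imply
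$$\mathbb P(v^*>0)^2\le\frac{6T\omega}{s\mu}\le\frac{12B}{s\mu}=\beta^2 .$$

*Part 3.* By (5.1), the conclusions of Parts 1 and 2 hold for the actual algorithm with probability at least $1-4\beta=1-p$. This settles Case II.

In Case I, suppose that $0<v^*\le\gamma$, and take $y$ from (2.2). The directional derivative of $\Phi(\,\cdot\,;c,0)$ at $x^*$ along $y-x^*$ is at most $2Ld+2d-\mu\gamma<0$. Short steps in this direction stay in $S_\tau$, which contradicts the minimality of $x^*$. Hence, $v^*=0$. $\square$

## 6. Local Convergence Analysis

Inequality (5.3) alone gives superlinear convergence. In particular, the active set does not have to be identified, and the multipliers do not have to be unique.

**THEOREM 5.** *Under the assumptions of Section 2, Algorithm 1 stops after at most*
$$\Pi\sigma^{-3}+O(\log\log(1/\epsilon))\quad\text{rounds in Case I,}$$
$$\Pi\sigma^{-5}+O(\log\log(1/\epsilon))\quad\text{rounds in Case II.}$$
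*Each round uses one second order evaluation per agent and at most $\Pi\log(1/(\sigma\epsilon))$ bits. With probability at least $1-p$, the output lies within distance $\epsilon$ of a strict local minimizer $x^*$ of Problem (2.1). Moreover,*
$$f(y)+c^{\mathsf T}y\ \ge\ f(x^*)+c^{\mathsf T}x^*+\frac\sigma\Pi\,\|y-x^*\|_\infty^2$$
*for all feasible $y$ with $\|y-x^*\|_\infty\le\Delta/2$.*

*Proof.* We have $\Lambda\le\Pi$ in Case I and $\Lambda\le\Pi/\sigma$ in Case II. The round counts follow from (3.2) and the definition of $\Delta_k$. The message lengths were bounded in Section 3.

Assume that the event of Theorem 4 occurs. Feasible points within distance $\Delta/2$ of $x^*$ belong to $S_\tau$ and carry no penalty. Since $2M\le\Pi/\sigma$, the growth estimate follows from (5.3).

Finally, $\|y^0-x^*\|_\infty\le\Delta_0$. If $\|y^k-x^*\|_\infty\le\Delta_k$, then $x^*$ is admissible in the next model step. Inequalities (3.1), (5.3), and (3.2) give
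$$\|y^{k+1}-x^*\|_\infty^2\le2M\Lambda\Delta_k^3\le\frac{\Delta_k^3}{4\Delta}=\Delta_{k+1}^2 .$$
The claim follows by induction. $\square$

## 7. Optimality of the Exponents

The lower bounds exploit that a linear perturbation cannot remove negative curvature. A function is constructed that has negative curvature at every point, except at points that encode the solution of a hard communication problem.

Chains with hidden negative curvature appear in [2], where every link occupies a new dimension. Here, a counter reuses the coordinates, which keeps the dimension polylogarithmic. The idea of storing both agents' data in the variables and letting each agent check its own share is taken from [3, 4].

Throughout this section, $\sigma$ is small and $g=\lceil6\log_2(1/\sigma)\rceil$.

### A Search Problem

Let $k\ge2$ and $J\ge1$ satisfy $k^J\le\sigma^{-5}$. A *node of level* $j\in\{1,\dots,J\}$ is a word $\nu=(t_J,\dots,t_j)$ with letters in $\{1,\dots,k\}$. Its parent $\nu^-$ is obtained by deleting the last letter. The $R\in[k^J,2k^J]$ nodes are listed in post-order: subtrees are visited from left to right, and each node comes directly after its last child. The last node is $(k)$.

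Every node has a *password* $\pi_\nu\in\{0,1\}^g$, and the first password is zero. A table has an entry of $1+g$ bits for every node $\nu$ and every address $a\in\{0,1\}^g$. The entry at $(\nu,\pi_\nu)$ consists of the flag $1$ and the next password, which is taken to be zero after the last node. All other entries are zero. The task is to find $\pi_{(k)}$.

The table is padded to $2^{3g}$ bits. Each bit is represented as the inner product modulo two of two strings, one for each agent. We use the following consequence of the randomized lifting theorem of Chattopadhyay, Filmus, Koroth, Meir, and Pitassi [8].

> There are absolute constants $c_1,c_2$ with the following property. Consider a search problem on $u$ input bits, with $u$ sufficiently large, and represent each bit by an inner product of length $\lceil c_1\log_2u\rceil$. If a public-coin protocol solves the resulting problem with $C$ bits and error at most $1/3$, then a randomized decision tree solves the original problem with at most $c_2(C+1)$ queries and error at most $1/2$.

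Any output is accepted for tables that are not of the above form.

**LEMMA 6.** *For small $\sigma$, every public-coin protocol that finds $\pi_{(k)}$ with probability at least $2/3$ on all inputs communicates at least $(R-2)/c_2-1$ bits.*

*Proof.* Choose all passwords but the first independently and uniformly, and consider a deterministic tree with at most $R-2$ queries. In a fictitious run, the $i$th query is answered correctly if it concerns one of the first $i$ nodes, and by zero otherwise.

In this run, the $i$th query depends on the first $i$ passwords only. Its answer is therefore wrong with probability at most $2^{-g}$. The output is independent of the last password. The true run thus succeeds with probability at most $R2^{-g}\le2\sigma<1/2$. Averaging extends this bound to randomized trees, and the lifting theorem gives the claim. $\square$

Let $z(\nu,a)\in\{0,1\}^H$ collect the strings that represent the entry at $(\nu,a)$, so that $g\le H=O(g^2)$. Agent 1 knows the first half of this vector, and agent 2 knows the second half.

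### A Function with Hidden Minimizers

Write $\langle t\rangle$ for the distance from $t$ to $2\mathbb Z$. The following functions are all of class $C^3$.

*Address detector.* Let $\xi$ be smooth, equal to the identity on $[0,1]$, with values in $[1,1+1/g]$ on $[1,\infty)$, and constant on $[2,\infty)$. Its first three derivatives can be taken to be $O(g^2)$. Define
$$\varphi(t)=\xi\big(\max\{0,\,2-8\operatorname{dist}(t,\mathbb Z)\}^4\big),\qquad \Gamma(y)=\prod_{i=1}^g\varphi(y_i)\le3 .$$
If $\Gamma(y)>0$, each $y_i$ is within $1/4$ of an integer, and the parities of these integers form an address $a(y)$. If all the distances are at most $1/8$, then $\Gamma(y)\ge1$.

Where $\operatorname{dist}(t,\mathbb Z)>1/8$, we have $\varphi''=768\sqrt\varphi\ge\varphi$. Elsewhere, $\varphi\ge1$. Consequently,
$$
\partial_i^2\Gamma\ge\Gamma\ \text{ if }\operatorname{dist}(y_i,\mathbb Z)>\tfrac18,\qquad
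|\partial_i^2\Gamma|\le Q\sqrt\Gamma\ \text{ everywhere,}
\tag{7.1}
$$
where $Q$ is polynomial in $g$.

*Wells.* Fix a smooth even function $\zeta$ with $\zeta(t)=|t|$ for $|t|\ge1$ and $|t|\le\zeta(t)\le1$ otherwise. For $0<\theta\le1/8$, put
$$P_\theta(t)=\theta\,\zeta(\langle t\rangle/\theta)-\langle t\rangle^2/2 .$$
Then $0\le P_\theta\le1$, and the first three derivatives are $O(\theta^{-2})$. We have $P_\theta\le\theta$ where $\langle t\rangle\le\theta$, and $P_\theta''=-1$ where $\langle t\rangle>\theta$.

*Decoders.* Let $\psi:\mathbb R\to[0,1]$ be smooth and 2-periodic, with $\psi=0$ for $\langle t\rangle\le1/4$ and $\psi=1$ for $\langle t-1\rangle\le1/4$. The flag and the password bits of an entry are Boolean functions of its representation in $\{0,1\}^H$. Evaluating their multilinear extensions at $(\psi(u_1),\dots,\psi(u_H))$ defines $\operatorname{val}(u)\in[0,1]$ and $\operatorname{ptr}(u)\in[0,1]^g$.

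*Switch.* Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,1/4]$ and $\chi=1$ on $[3/4,\infty)$.

For every level $j$ and letter $t$ there is one *block* of variables $(y_{jt},u_{jt})\in\mathbb R^{g+H}$. The node $\nu=(t_J,\dots,t_j)$ uses block $(j,t_j)$, whose variables are also written as $(y_\nu,u_\nu)$. Put
$$Z_{jt}=\Gamma(y_{jt})\operatorname{val}(u_{jt}),\qquad \chi_{jt}=\chi(Z_{jt}),\qquad
W_\nu=\prod_{i=j}^J\Big((1-\chi_{it_i})\prod_{t<t_i}\chi_{it}\Big),$$
with $W=1$ for the empty word. Set $W'_\nu=W_\nu\,\chi_{j-1,k}$ if $j>1$, and $W'_\nu=W_\nu$ if $j=1$. If $\nu$ has a predecessor $\hat\nu$ in the list, then $W'_\nu$ contains the switch of the block of $\hat\nu$ as a factor.

Define the *check* and the *guide* of a node by
$$
U_\nu=\Gamma(y_\nu)\sum_{i=1}^H\kappa_iP_\theta\big(u_{\nu,i}-z_i(\nu,a(y_\nu))\big),\qquad
V_\nu=\sum_{i=1}^gP_{1/8}\big(y_{\nu,i}-\operatorname{ptr}_i(u_{\hat\nu})\big).
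$$
The weights $\kappa_i\in[\frac12,2]$ are arbitrary. For the first node, $\operatorname{ptr}$ is replaced by zero. We set $U_\nu=0$ where $\Gamma=0$. This gives a $C^3$ function, because different addresses belong to separated parts of the support of $\Gamma$.

Enlarge $Q$ to an integer $Q\ge20H$, still polynomial in $g$, that bounds $\Gamma$, $\operatorname{val}$, $\chi_{jt}$, $V_\nu$, and their first two derivatives along any coordinate. Set
$$D=kQ^5,\qquad\theta=D^{-3}.$$
With $j(\nu)$ denoting the level of $\nu$, the function of interest is
$$
F=-\sum_{j,t}D^jZ_{jt}+\sum_\nu Q^2D^{j(\nu)}\,W_{\nu^-}U_\nu+\sum_\nu D^{j(\nu)-2}\,W'_\nu V_\nu .
\tag{7.2}
$$
Informally, a guide moves a block to its password, the check loads the table entry, and the first sum holds the block there while the lower levels are reused.

**LEMMA 7.** *At every point, at least one of the following statements holds.*

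*a) $\Gamma(y_{Jk})>0$ and $a(y_{Jk})=\pi_{(k)}$.*

*b) For some $j$, the second derivative of $F$ along a coordinate of level $j$ is at most $-D^{j-6}$.*

*Proof.* The first part bounds the interaction between blocks. The other two parts find the required coordinate.

*Part 1.* Let $\mathcal R_j$ be the sum of the check terms in (7.2) of levels below $j$ and the guide terms of levels at most $j+1$. A block $(j,t)$ enters $F$ only through $-D^jZ_{jt}$, the checks of the nodes that use this block, and $\mathcal R_j$.

The weights $W_{\nu^-}$ and $W'_\nu$ are non-negative and affine in each switch. On each level, their sums are at most $k$ and $1$, respectively, for all switch values in $[0,1]$. Hence, along a coordinate of block $(j,t)$, the sums of the absolute values of their first or second derivatives are at most $2kQ$ and $2Q$.

The functions $U_\nu$ occurring in $\mathcal R_j$ do not depend on this block and are bounded by $6H$. Since $J\le g\le H\le Q/20$, the second derivative along any coordinate of the block satisfies
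$$
|\partial^2\mathcal R_j|\le J\,(12kHQ^3+8Q^2)\,D^{j-1}\le D^j/8 .
\tag{7.3}
$$

*Part 2.* The levels are inspected from $J$ downward. When level $j$ is reached, all higher switches are locally constant with values in $\{0,1\}$, and each higher level has a switch equal to zero. The positions of the first zeros form a word $\upsilon$, which is empty if $j=J$. Among the nodes using block $(j,t)$, only $\nu=(\upsilon,t)$ has a non-zero weight $W_{\nu^-}$, and this weight is one.

Call the block *verified* if $\Gamma(y_\nu)>0$ and $\langle u_{\nu,i}-z_i(\nu,a(y_\nu))\rangle\le\theta$ for all $i$. In a verified block, $\operatorname{val}$ and $\operatorname{ptr}$ are locally constant and equal to the table entry at $(\nu,a(y_\nu))$.

Suppose first that some block of level $j$ is not verified and has $\Gamma\ge\theta^2$. Differentiate along a coordinate $u_{\nu,i}$ that violates the condition. The check contributes at most $-Q^2D^j\Gamma/2$, and the term $-D^jZ_{jt}$ contributes at most $QD^j\Gamma$. If $\Gamma\le1/4$, the switch of the block vanishes for all $u_\nu$, so $\mathcal R_j$ does not depend on $u_\nu$. Otherwise, (7.3) bounds the contribution of $\mathcal R_j$ by $D^j\Gamma/2$. In total,
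$$\partial^2F\le-D^j\Gamma\le-D^{j-6},$$
and b) holds.

We may therefore assume that every block of level $j$ is verified or has $\Gamma<\theta^2$. In the first situation, the sum in $U_\nu$ is at most $2H\theta$. In the second, $|\partial_i^2\Gamma|\le Q\theta$ by (7.1). Either way, along every coordinate of $y_\nu$,
$$
Q^2D^j\,|\partial^2U_\nu|\le Q^4D^j\theta\le D^{j-2}/8 .
\tag{7.4}
$$

Suppose next that $Z_{jt}\in[\frac14,\frac34]$ for some $t$. This block is verified, so $\operatorname{val}=1$ and $\Gamma=Z_{jt}<1$. Some coordinate of $y_{jt}$ thus has distance greater than $1/8$ from $\mathbb Z$. Along this coordinate, (7.1), (7.3), and (7.4) give
$$\partial^2F\le-D^j/4+D^j/8+D^{j-2}/8,$$
and b) holds again.

In the remaining situation, all switches of level $j$ are locally constant with values in $\{0,1\}$. A block whose switch is one is verified and has flag one. Its address is therefore the password of its node, and its $\operatorname{ptr}$ is the next password. If $j>1$ and some switch of level $j$ is zero, the inspection proceeds to level $j-1$.

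*Part 3.* If b) has not been established, the inspection ends in one of three ways.

- All switches of level $J$ are one. Then a) holds.
- All switches of a level below $J$ are one. Then put $\nu=\upsilon$.
- Level $1$ has its first zero at position $t$. Then put $\nu=(\upsilon,t)$.

In the last two cases, let $(j,t)$ now denote the block of $\nu$. Its switch is locally zero. Locally, $W'_\nu=1$, and the guide weights of all other nodes of level $j$ vanish. Moreover, $V_\nu$ is centered at $\pi_\nu$. Indeed, either $\nu$ is the first node, or the block of $\hat\nu$ has switch one and has been verified for the node $\hat\nu$.

If $\langle y_{\nu,i}-\pi_{\nu,i}\rangle\le1/8$ for all $i$, then $\Gamma(y_\nu)\ge1$ and $a(y_\nu)=\pi_\nu$. The block would be verified with $Z_{jt}\ge1$, which is impossible. Thus, $\langle y_{\nu,i}-\pi_{\nu,i}\rangle>1/8$ for some $i$.

Along this coordinate, $\partial^2\mathcal R_j=-D^{j-2}$, and (7.4) bounds the check. The remaining contribution is $-D^j\operatorname{val}\cdot\partial_i^2\Gamma$, for which there are three possibilities.

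- If $\Gamma<\theta^2$, it is at most $D^jQ\theta\le D^{j-2}/8$.
- If the block is verified with flag zero, it vanishes.
- If the block is verified with flag one, then $a(y_\nu)=\pi_\nu$. Hence, $\operatorname{dist}(y_{\nu,i},\mathbb Z)>1/8$, and the contribution is non-positive by (7.1).

Consequently, $\partial^2F\le-\frac34D^{j-2}$, which proves b). $\square$

**THEOREM 8.** *For every $\delta>0$ there is a constant $C_\delta$ such that the following holds for all sufficiently small $\sigma$. In each of Cases I and II, there is a family of problems satisfying the assumptions of Section 2 with $N=2$, $L=1$, and $n\le(\log(1/\sigma))^{C_\delta}$. Every public-coin protocol that solves each member with $\epsilon=\sigma$ and $p=1/3$ communicates, in the worst case, at least*
$$\sigma^{-3+\delta}\ \text{ bits in Case I,}\qquad \sigma^{-5+\delta}\ \text{ bits in Case II.}$$
*In Case I, the only constraints are the box and $x_1=x_2$, so that one may take $\gamma=1$. Local computation is unrestricted.*

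*Proof.* The function $F$ is first rescaled and then embedded into Problem (1.1).

*Part 1.* Write $F=F_1+F_2$, where $F_2$ contains the check summands with $i>H/2$. Agent $i$ knows $F_i$. The number of variables is $Jk(g+H)\le D$.

There is an absolute constant $C\ge1$ such that $F$, $F_1$, and $F_2$ are bounded by $D^{J+C}$, and each of their partial derivatives of order at most three that involves a coordinate of level $j$ is bounded by $D^{j+C}$. Indeed, only terms with a coefficient of at most $Q^2D^j$ depend on such a coordinate. The weights are non-negative and multi-affine in the switches, with sum at most $k$ per level. The absolute values of their derivatives therefore sum to at most a polynomial in $k$ and $g$. All other factors have derivatives that are polynomial in $g$ and $1/\theta$.

Set $\alpha=1$ in Case I and $\alpha=4\sigma$ in Case II, and define
$$
A=D^{-J-4C-24},\qquad
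\ell_j=D^{-C-7}\max\big\{(\alpha D^{j-J})^{1/3},\ D^{(j-J)/2}\big\},
$$
$$
m_j=\frac{AD^{j-6}}{2\ell_j^2}=\tfrac12D^{-2C-16}\min\big\{\alpha^{-2/3}D^{(j-J)/3},\ 1\big\}.
$$
Let $x/\ell$ denote division of the level $j$ coordinates $x_{[j]}$ by $\ell_j$, and put
$$\tilde f_1(x)=AF_1(x/\ell)+\tfrac12\sum_jm_j\|x_{[j]}\|_2^2,\qquad \tilde f_2(x)=AF_2(x/\ell).$$
The $\ell_j$ increase with $j$ and are at most one. Every partial derivative of $AF_i(x/\ell)$ of order one to three is therefore bounded by
$$\max_j AD^{j+C}\ell_j^{-3}\le D^{-3}/\alpha .$$
Thus, on the unit box, $|\tilde f_i|\le1/4$, and the first three derivative tensors of $\tilde f_i$ have norm at most $1/(2\alpha)$.

Choose $k=Q^e$ for a constant integer $e$ depending on $\delta$. Then $D=Q^{e+5}$ is polylogarithmic in $1/\sigma$. Let $J$ be the largest integer with
$$
D^J\le\alpha^{-2}\sigma^{-3}D^{-6C-49}.
\tag{7.5}
$$
For small $\sigma$, this gives $J\ge1$, $k^J\le\sigma^{-5}$, and $m_j\ge16\sigma$ for all $j$.

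*Part 2.* Let $\|\tilde c\|_\infty\le4\sigma$, and let $x^*$ be a local minimizer of $\tilde f_1+\tilde f_2+\tilde c^{\mathsf T}x$ on the box. The derivative of $AF(x/\ell)$ along a coordinate of level $j$ has absolute value at most $AD^{j+C}/\ell_j\le m_j/4$. Where this coordinate equals $\pm1$, the quadratic term dominates, and moving inward decreases the objective. Hence, $x^*$ is an interior point.

Statement b) of Lemma 7 would give a second derivative of at most $-2m_j+m_j<0$ at $x^*$. Thus, statement a) holds at $x^*/\ell$. Since $\sigma\le\ell_J/8$ for small $\sigma$, the password $\pi_{(k)}$ can be recovered by rounding from any point within distance $\sigma$ of $x^*$.

*Part 3.* In Case I, take $f_i=\tilde f_i$ with all weights equal to one, the coupling $x_1=x_2$, and $x^0=0$. Part 2 applies with $\tilde c=c_1+c_2$.

In Case II, again with unit weights, agent $i$ has the variables $(\bar x_i,t_i)$ and the functions
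$$f_i=t_i,\qquad h_i=\alpha\big(\tilde f_i(\bar x_i)-t_i-\tfrac14\big).$$
The coupling is $\bar x_1=\bar x_2$. The origin is feasible, and $L=1$. The perturbed inequalities read
$$t_i\ge\tilde f_i(\bar x_i)-\tfrac14-r_i/\alpha,$$
with right-hand sides in $[-\frac34,0]$. The perturbed cost coefficient of $t_i$ lies in $[1-\sigma,1+\sigma]$, so both inequalities are active at every local minimizer.

Eliminate $t_1$ and $t_2$, and divide the objective by the coefficient of $t_1$. The result has the form considered in Part 2, with weights $\kappa_i\in[\frac12,2]$ for $i>H/2$.

In both cases, the agents can build their functions from their inputs and sample the perturbation themselves. A protocol for the optimization problem thus solves the search problem with the same communication and error. By the maximality of $J$ in (7.5),
$$R\ \ge\ k^J\ \ge\ \big(\alpha^{-2}\sigma^{-3}D^{-6C-50}\big)^{e/(e+5)} .$$
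For $e$ sufficiently large and $\sigma$ sufficiently small, Lemma 6 yields both bounds. $\square$

**REMARK 7.1.** *Theorem 8 covers ALADIN with decoupled problems solved to global optimality, for any choice of scaling matrices and globalization routine. If an iteration exchanges a number of bits that is polynomial in $n$ and $\log(1/\sigma)$, the same exponents bound the number of iterations from below.*

**REMARK 7.2.** *The reduction works for every realization of the perturbation, including zero, and only needs $\epsilon\le\ell_J/8$. Without perturbation, no communication bound that is polynomial in $d$, $L$, and $1/\epsilon$ is therefore possible.*

## 8. Conclusions

For bounded problems with Lipschitz continuous Hessians and a known feasible point, a random perturbation of size $\sigma$ makes strict local minimizers accessible with polynomial communication. Among bounds that are polynomial in the dimension, the optimal exponent of $1/\sigma$ is three under a uniform constraint qualification. It is five if perturbed right-hand sides take the place of this qualification. Additional accuracy costs only $O(\log\log(1/\epsilon))$ rounds. Solving decoupled nonlinear programs may help on particular problems, but it cannot improve either exponent. The question whether comparable guarantees can be obtained with polynomial local computation is not settled here.
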